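# Average Effects in Short Panels with Low-Rank Correlated Heterogeneity: 2r+3 Periods Suffice for Any Number of Continuous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean group estimators, trimmed or not, need more periods $T$ than regressors $p$. This paper shows that the relevant count is the rank $r$ of the part of the slope heterogeneity that is correlated with the regressors. We consider static panels with unit and time effects, $n$ independent and identically distributed units, bounded average coefficients and eight bounded moments. The regressors are strictly exogenous, with a bounded, light-tailed density that is positive near time-constant paths. The directions, strength and functional form of the correlation are unknown. For $r\ge1$, the average slopes can be estimated uniformly at the rate $\sqrt n$ if and only if $T\ge\min(2r,p)+3$. Five periods therefore suffice at rank one, whatever the number of regressors. Above this threshold the minimax error is of exact order $\sqrt{p/n}$ for $p\le n$, even for a single coefficient. With one or two periods fewer, and under a stronger tail condition, it is $n^{-1/2}$ or $n^{-1/3}$ up to logarithms for fixed $p$. With still fewer periods, identification fails. No estimator that is linear in the outcomes attains the $\sqrt n$ rate when $T\le p+2$. For fixed $p$ we also obtain uniformly valid confidence sets, and show that a fixed effects bias caused by heterogeneity of rank $R\ge1$ can be detected at the scale $n^{-1/2}$ if and only if $T\ge R+3$.

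## 1 Introduction

The two-way fixed effects (TWFE) estimator is the usual tool for short panels. When slopes vary across units in a way that is related to the regressors, it does not in general converge to the average effect (Wooldridge, 2005). The mean group (MG) estimator of Pesaran and Smith (1995) avoids this bias by fitting a separate regression to each unit. With $p$ regressors and an intercept, it needs at least $k=p+1$ periods. At $T=k$, regular estimation is already impossible (Chamberlain, 1992).

Recent work has concentrated on that boundary. Graham and Powell (2012) discard units whose regressor matrices are nearly singular. Pesaran and Yang (2023), henceforth PY, shrink the estimates for these units and compare the resulting trimmed mean group (TMG) estimator with TWFE in a Hausman test. Sasaki and Ura (2026) and Chen, Jin and Ren (2026) use smoothness to reduce the trimming bias. Chernozhukov et al. (2026) average debiased ridge estimates, with asymptotic theory for growing $T$ or for more periods than regressors. None of these results covers a panel with five waves and ten regressors, all of whose slopes may be correlated with the regressors.

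The examples in PY suggest a way forward. They motivate correlated heterogeneity by one or two latent characteristics, such as ability or income volatility, and in their simulations a single latent variable generates all of it. Many slopes may respond to such a characteristic, but their correlated parts then move together. We therefore ask how many periods are needed when the variance matrix of the conditional mean of the slopes, given the regressors, has rank at most $r$. The $r$ directions are not known.

The answer is that the problem is as hard, up to logarithms in two boundary cases, as an unrestricted one with $\min(2r,p)$ regressors. Table 1 gives the rates.

**Table 1.** Minimax error for the average slopes, with $p$ fixed and $r\ge1$

| Number of periods | Order of the minimax error |
|---|---|
| $T\ge\min(2r,p)+3$ | $n^{-1/2}$ |
| $T=\min(2r,p)+2$ | between $(\log n/n)^{1/2}$ and $n^{-1/2}(\log n)^C$ |
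| $T=\min(2r,p)+1$ | between $n^{-1/3}$ and $n^{-1/3}(\log n)^C$ |
| $T\le\min(2r,p)$ | not identified |

*Notes:* All rows use Assumptions 1 and 2, which require strictly exogenous, continuously distributed regressors. The upper bounds in the middle rows also use Assumption 3.

The first row is attained by a subspace mean group (SMG) estimator. It selects directions whose implied average effect survives a Hausman-type comparison with every larger specification, up to dimension $2r$. The selected directions may be wrong, since the correlation can be arbitrarily weak. But one of the larger specifications contains both the selected and the true directions, and that is enough to control the error.

The estimator is nonlinear in the outcomes, and it has to be. Even at rank one, every linear estimator fails to be uniformly consistent when $T<k$, and has error at least of order $n^{-1/3}$ when $T=k$. This applies to all the estimators mentioned above when their tuning depends only on the regressors.

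Three further results complete the analysis. If the rank restriction is only approximate, the error grows at most in proportion to the approximation error. If $p$ grows with $n$, the estimator attains the minimax rate $\sqrt{p/n}$. Finally, inverting its criterion gives confidence sets and a test of correlated heterogeneity, each of which has $\sqrt n$ precision at the smallest possible $T$.

Several earlier contributions are close to ours. For given directions, our moment conditions are those of Chamberlain (1992); see also Arellano and Bonhomme (2012). Chamberlain's framework allows the directions to depend on unknown parameters, provided these are identified. We do not require this. Botosaru and Powell (2026) allow more coefficients than periods under moment homogeneity, which for means is the case $r=0$. Lemieux (1998), Suri (2011) and Verdier (2020) tie a slope to an intercept through a scalar latent variable. Chernozhukov et al. (2018) study low-rank slopes with large $T$. Tripuraneni, Jin and Jordan (2021) study low-rank coefficients in multi-task regression, where the distribution of the regressors does not depend on the coefficients.

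We also borrow ideas from other settings. Pairwise comparison over a union of convex models, and the failure of linear estimators there, are due to Cai and Low (2004); see also Juditsky and Nemirovski (2020). The factor of two is familiar from sparse recovery (Donoho and Elad, 2003). Searching over specifications to form a confidence set resembles the treatment of invalid instruments in Guo (2023). In the present problem the specifications form a continuum, and when $T\le p$ the regressor matrix of every unit is singular on some of them.

Section 2 sets out the model, and Section 3 defines the estimator. Section 4 derives its rate and the lower bounds. Section 5 deals with inference, and Section 6 concludes. All proofs are in the appendix.

**Notations.** The constants $c,C>0$ depend only on $T$ and on the bound $K$ in the assumptions, and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(A)$ for the smallest singular value of $A$. Also $M_A=I-A(A'A)^{-1}A'$, and $\Pi_V$ is the orthogonal projection on a subspace $V$. Sample averages are denoted by $\mathbb E_n$, and $[z]_\tau=\max\{-\tau,\min(z,\tau)\}$. Throughout, $T\ge2$, $1\le p\le n$, and

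$$\epsilon=p/n,\qquad L=\log(e/\epsilon).$$

## 2 Panel data models with low-rank correlated heterogeneity

The model is

$$y_{it}=\alpha_i+\phi_t+\beta_i'x_{it}+u_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{2.1}$$

where $x_{it}$ is $p\times1$ and $\alpha_i$ is unrestricted. Let $m=T-1$. Premultiply the stacked equations by a fixed $m\times T$ matrix whose rows are orthonormal and sum to zero. The transformed model is

$$y_i=\phi+X_i\beta_i+u_i, \tag{2.2}$$

where $X_i$ is $m\times p$. Define

$$\beta_0=E(\beta_i),\qquad \theta_0=(\beta_0',\phi')',\qquad Z_i=(X_i,I_m),\qquad \nu_i=y_i-Z_i\theta_0 .$$

The correlated part of the heterogeneity is

$$\eta(X_i)=E(\beta_i\mid X_i)-\beta_0 .$$

Its *rank* is the rank of $E[\eta(X_i)\eta(X_i)']$. The rank is at most $r$ exactly when $\eta(X_i)$ lies almost surely in a subspace $V_0\subset\mathbb R^p$ of dimension at most $r$. We omit the subscript $i$ where possible, and fix a constant $K\ge3$.

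**Assumption 1 (sampling and moments).** The triples $(X_i,\beta_i,u_i)$ are independent and identically distributed. Also $E\|\beta_i\|^2<\infty$, $E(u_i\mid X_i)=0$, $\|\theta_0\|\le K$ and $E\|\nu_i\|^8\le K$.

**Assumption 2 (regressors).** For every $1\le l\le\min(p,T)$ and every $p\times l$ matrix $B$ with orthonormal columns, $XB$ has a density $f_B$. This density satisfies (a) $f_B(A)\le K\exp(-\|A\|_F/K)$ for all $A$, and (b) $f_B(A)\ge1/K$ whenever $\|A\|_F\le1/K$.

**Assumption 3 (tails).** For all $t>0$, $\Pr(\|\nu\|+\|\eta(X)\|>t)\le K\exp(-t^{1/K})$.

Let $\mathcal P_r$ be the class of models with rank at most $r$ that satisfy Assumptions 1 and 2. Let $\mathcal P_r^*$ be the subclass that also satisfies Assumption 3. The class $\mathcal P_p$ imposes no rank restriction. Under Assumption 1,

$$E(\nu\mid X)=X\eta(X). \tag{2.3}$$

The TWFE estimand is $\theta_{FE}=[E(Z'Z)]^{-1}E(Z'y)$.

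**Remark 1.** The errors may be heteroskedastic and serially correlated, and $\eta(\cdot)$ need not be continuous. The total variance of $\beta_i$ may have full rank. When $p$ grows, Assumption 1 keeps $\|\theta_0\|$ and the size of the composite error $\nu$ bounded.

**Remark 2.** For fixed $p$, Assumption 2 holds for some $K$ if the density of $X$ is bounded by an exponentially decreasing function and is bounded away from zero near the origin. This covers the baseline simulation design of PY. For Gaussian $X$, it holds with $K$ independent of $p$ if $\|EX\|$ is bounded and the eigenvalues of the covariance matrix are bounded above and away from zero. It excludes discrete regressors, a mass of stayers, and regressors that are functions of one another.

### 2.1 When is the rank small?

**Example 1.** Let $\beta_i=\beta_0+\Lambda a_i+\varepsilon_i$, where $\Lambda$ is an unknown $p\times r$ matrix, $E(a_i)=0$ and $E(\varepsilon_i\mid X_i)=0$. The latent characteristics $a_i$ may depend on $X_i$ in any way. Then $\eta(X_i)=\Lambda E(a_i\mid X_i)$, and the rank is at most $r$. The simulation design of PY has this form with $r=1$.

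**Example 2.** Suppose that units belong to $r+1$ latent groups, and that slopes are mean independent of the regressors within each group. Then the rank is at most $r$. The groups need not be separated.

**Example 3.** If at most $r$ slopes are correlated with the regressors, and it is not known which ones, the rank is at most $r$.

### 2.2 Limits of linear estimators

Call an estimator *linear* if it has the form $W_0+\sum_iW_iy_i$, where the weights depend only on the regressors of the $n$ units. For an integer $q\le2$, define

$$\delta_n(q)=\begin{cases}1,&q\le0,\\ n^{-1/3},&q=1,\\ (\log n/n)^{1/2},&q=2.\end{cases}$$

**Proposition 1 (linear estimators).** *Let $T\le p+2$, and fix any regressor distribution that satisfies Assumption 2. For all large $n$, every linear estimator $\tilde\beta$ has*

$$\sup_{P\in\mathcal P_1^*}E\|\tilde\beta-\beta_0\|\ge c\,\delta_n(T-p).$$

The proof is in Section A.2.3. The bound depends on $p$ and not on the rank, so no choice of regressor-based trimming or shrinkage can take full advantage of a small rank.

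## 3 A subspace mean group estimator

Fix an integer $\rho\le\min(p,T-2)$, and call a subspace $U\subset\mathbb R^p$ *admissible* if $\dim U\le\rho$. Let $B$ be an orthonormal basis of $U$, let $A=XB$, and let $\bar B=(B',0)'$ be $B$ with $m$ rows of zeros appended. Define

$$Q_U=A(A'A)^{-1}\bar B'+M_AZ. \tag{3.1}$$

Set $Q_U=0$ if $A'A$ is singular, and $Q_U=Z$ if $U=\{0\}$. The matrix $Q_U$ does not depend on the choice of $B$. The associated moments are

$$g_U(\theta)=E[Q_U'(y-Z\theta)]. \tag{3.2}$$

The first term of (3.1) applies mean group estimation to the slopes in $U$. The second pools the remaining coefficients after projecting out $XB$. Thus $U=\{0\}$ gives TWFE, and $U=\mathbb R^p$ gives MG with time effects. Lemma A.2 shows that $\theta_0$ is the only zero of $g_U$ whenever $U$ contains $V_0$.

When $T\le p$, each unit's instruments $Q_U$ are unbounded as $U$ varies. We therefore clip the contributions at $\tau=\epsilon^{-1/2}L^{-2}$. Write

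$$f_{U,v,\theta}=v'Q_U'(y-Z\theta),$$

and define

$$S(V,\theta)=\sup_{\text{admissible }U\supseteq V}\ \sup_{\|v\|\le1}\big|\mathbb E_n[f_{U,v,\theta}]_\tau\big|. \tag{3.3}$$

This criterion is small when the same $\theta$ fits the specification $V$ and all its admissible enlargements. It extends the comparison of Hausman (1978) from two specifications to a continuum.

The SMG estimator $\hat\theta=(\hat\beta',\hat\phi')'$ is defined, together with a subspace $\hat V$, as any measurable choice with $\dim\hat V\le r$, $\|\hat\theta\|\le K$ and

$$S(\hat V,\hat\theta)\le\inf_{\dim V\le r,\ \|\theta\|\le K}S(V,\theta)+n^{-1}. \tag{3.4}$$

Such a choice exists because the criterion is semi-algebraic in the data and the parameters.

## 4 Properties of the SMG estimator

### 4.1 Rate of convergence

We measure departures from rank $r$ by

$$\Delta_r=\inf_{\dim V\le r}\Delta(V),\qquad \Delta(V)=\big(E\|X(I-\Pi_V)\eta(X)\|^2\big)^{1/2}.$$

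This quantity is zero on $\mathcal P_r$.

**Theorem 1 (rate of the SMG estimator).** *Let $0\le r\le p$ and $\min(2r,p)\le\rho\le\min(p,T-3)$. Under Assumptions 1 and 2, for all $n\ge p$,*

$$E\|\hat\theta-\theta_0\|\le C\Big(\sqrt{p/n}+\Delta_r\Big).$$

*In particular, if $T\ge\min(2r,p)+3$, the error is at most $C\sqrt{p/n}$ uniformly over $\mathcal P_r$.*

The proof is in Section A.2.1.

**Remark 3.** Only an upper bound on the rank is used. When $3\le T\le p+2$, one can take $r=\lfloor(T-3)/2\rfloor$, so that every two additional periods remove one more direction of correlation from the bias. In the case $T=k$ emphasized by PY, the $\sqrt n$ rate is restored whenever $r\le(p-2)/2$.

### 4.2 The number of periods required

The next result allows two different ranks, because it is used for both estimation and testing.

**Theorem 2 (lower bounds).** *Let $0\le r,R\le p$ with $r+R\ge1$, and suppose that $q=T-\min(r+R,p)\le2$. Fix $\zeta\in(0,1)$ and any regressor distribution that satisfies Assumption 2. There is $c_\zeta>0$ such that, for all large $n$, there are models $P_0\in\mathcal P_r^*$ and $P_1\in\mathcal P_R^*$ with the following properties. Both have this regressor distribution, bounded slopes and independent homoskedastic Gaussian errors, and:*

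*(a) their average slopes differ by at least $c_\zeta\delta_n(q)$;*

*(b) the two distributions of the sample are within total variation distance $\zeta$, and are identical if $q\le0$;*

*(c) if $r=0$, the bias of the TWFE slopes under $P_1$ is at least $c_\zeta\delta_n(q)$.*

The proof is in Section A.2.2. The models constructed there have the sparse form of Example 3, so knowing that the directions are coordinate axes does not lower the threshold.

Taking $R=r$ gives the lower bounds in Table 1. The next theorem matches them up to logarithms in the two boundary cases.

When $T=\min(2r,p)+1$, the matrix $A$ is square for the largest specifications and $M_A=0$. In that case we change (3.3) in two ways. We let $U$ range over subspaces of dimension exactly $m$, and we replace (3.1) by the ridge instruments

$$Q_U=(AA'+h^2I_m)^{-1}\big\{A\bar B'+hZ(I-\bar B\bar B')\big\},\qquad h=\epsilon^{1/3}. \tag{4.1}$$

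**Theorem 3 (boundary cases).** *Let $1\le r\le p$ and $\rho=\min(2r,p)$. Uniformly over $\mathcal P_r^*$:*

*(a) if $T=\rho+2$, the SMG estimator satisfies $E\|\hat\theta-\theta_0\|\le C\epsilon^{1/2}L^C$;*

*(b) if $T=\rho+1$, the estimator based on (4.1) satisfies $E\|\hat\theta-\theta_0\|\le C\epsilon^{1/3}L^C$.*

The proof is in Section A.2.4.

**Corollary 1.** *Fix $p$, $T$ and $1\le r\le p$, and suppose that $\mathcal P_r$ is not empty. Then $\beta_0$ can be estimated $\sqrt n$-consistently, uniformly over $\mathcal P_r$, if and only if $T\ge\min(2r,p)+3$. It can be estimated consistently, uniformly over $\mathcal P_r^*$, if and only if $T\ge\min(2r,p)+1$.*

These are statements about whole classes of models. A particular model in the class may be identified from fewer periods.

### 4.3 Many regressors

With independent standard normal regressors and $r=0$, each average slope can be estimated with error of order $n^{-1/2}$, however large $p$ is. One unknown direction of correlation changes this.

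**Theorem 4 (dependence on the number of regressors).** *Let $2\le p\le n$, let the entries of $X$ be independent standard normal, and let $K$ exceed a constant that depends only on $T$. For every $\zeta\in(0,1)$ there are a constant $c_\zeta>0$, a model $P_0\in\mathcal P_0$ with $\beta_0=0$, and a finite family of models $P_\lambda\in\mathcal P_1$, such that:*

*(a) under every $P_\lambda$, the first average slope is $-c_\zeta\sqrt{p/n}$, while $\theta_{FE}=0$;*

*(b) the distribution of the sample under $P_0$ is within total variation distance $\zeta$ of its average distribution under the $P_\lambda$.*

*Hence, if $r\ge1$ and $T\ge\min(2r,p)+3$, the minimax error over $\mathcal P_r$ is of exact order $\sqrt{p/n}$. This holds both for the vector $\beta_0$ and for its first element.*

The proof is in Section A.2.5. The theorem also shows that no test can uniformly detect a TWFE bias of smaller order than $\sqrt{p/n}$.

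## 5 Confidence sets and a test of correlated heterogeneity

Let $r\le\rho\le\min(p,T-3)$. Draw independent random signs $e_1,\dots,e_n$, and define $S^*(V,\theta)$ as in (3.3) after multiplying the $i$th summand by $e_i$. Let $\hat c(V,\theta)$ be the smallest $(1-\alpha)$ quantile of $S^*(V,\theta)$ given the data. For any fixed $\kappa>0$, set

$$\mathcal C_r=\Big\{\theta:\ \|\theta\|\le K,\ \ S(V,\theta)\le\hat c(V,\theta)+\kappa n^{-1/2}\ \text{for some }V\text{ with }\dim V\le r\Big\}.$$

Projections of $\mathcal C_r$ give confidence sets for individual coefficients. We reject the hypothesis that the rank is at most $r$ when $\mathcal C_r$ is empty. For $r=0$ this is a test of correlated heterogeneity, and it can be computed when $T<k$.

**Theorem 5 (inference).** *Let $\alpha\in(0,1)$, $0\le R\le p$ and $r\le\rho\le\min(p,T-3)$.*

*(a) For fixed $p$, $\ \liminf_{n\to\infty}\inf_{P\in\mathcal P_r}P(\theta_0\in\mathcal C_r)\ge1-\alpha$.*

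*(b) If $\min(r+R,p)\le\rho$, then for all $n\ge p$ and all $P\in\mathcal P_R$,*

$$E\sup_{\theta\in\mathcal C_r}\|\theta-\theta_0\|\le C(\alpha^{-1}+\kappa)\sqrt{p/n},$$

*where the supremum over the empty set is zero.*

*(c) If $R\le\rho$, then for all $n\ge p$ and all $P\in\mathcal P_R$ with $\theta_{FE}\ne\theta_0$,*

$$P(\mathcal C_0\neq\emptyset)\le\frac{C(\alpha^{-1}+\kappa)\sqrt{p/n}}{\|\theta_{FE}-\theta_0\|}.$$

The proof is in Section A.2.6.

When the true rank $R$ is at most the maintained rank $r$, part (b) says that the confidence set is small. When $R>r$, it says that the mistake is either detected or harmless: the set is empty, or all its points are close to $\theta_0$.

The condition on $T$ is sharp. Suppose that $T\le\min(r+R,p)+2$ and $r+R\ge1$. By Theorem 2, any set with the coverage in (a) contains $\theta_0(P_0)$ with probability at least $1-\alpha-\zeta-o(1)$ under $P_1$. That point is at a distance of larger order than $n^{-1/2}$ from $\theta_0(P_1)$, so (b) fails.

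In the same way, Theorems 2(c) and 5(c) show that a TWFE bias due to rank $R\ge1$ is uniformly detectable at the scale $n^{-1/2}$ if and only if $T\ge R+3$. When $T\le p+2$, a panel can thus *detect* bias from ranks up to $T-3$, and can *correct* bias from ranks up to $(T-3)/2$.

**Remark 4.** Taking $R=p$ gives the unrestricted model of PY, where the threshold for detection is $T\ge k+2$. Their Theorem 3 states a power result at the scale $n^{-1/2}$ for every $T\ge k$. Under Assumption 2, no such result can hold uniformly over bounded heterogeneity when $T=k$ or $T=k+1$. At $T=k$, some TWFE biases of order $n^{-1/3}$ escape every test.

## 6 Conclusions

For static panels with strictly exogenous, continuously distributed regressors, the number of periods needed to estimate average effects is governed by the rank of the correlated heterogeneity. Uniform $\sqrt n$ estimation at rank $r\ge1$ requires $\min(2r,p)+3$ periods, and this number suffices. The number of regressors then enters the minimax error only through the factor $\sqrt p$. The gain cannot be obtained by any linear estimator.

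Some questions remain. The bounds in the two boundary cases differ by logarithmic factors. The criterion (3.3) is not convex, and we provide neither an efficient algorithm nor simulation evidence. The confidence sets may be conservative, and no limiting distribution or efficiency property is claimed for $\hat\theta$. Discrete regressors and lagged outcomes are not covered.

## References

Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79, 987–1020.

Botosaru, I. and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32, 552–576.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

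Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.

Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman and W. K. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

Chernozhukov, V., C. Hansen, Y. Liao and Y. Zhu (2018). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Donoho, D. L. and M. Elad (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences* 100, 2197–2202.

Giné, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 37, 503–522.

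Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80, 2105–2152.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *Journal of the Royal Statistical Society, Series B* 85, 959–985.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9, 423–453.

Lemieux, T. (1998). Estimating the effects of unions on wage inequality in a panel data model with comparative advantage and nonrandom selection. *Journal of Labor Economics* 16, 261–291.

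Pesaran, M. H. and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68, 79–113.

Pesaran, M. H. and L. Yang (2023). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680, revised version.

Sasaki, Y. and T. Ura (2026). Slow movers in panel data. arXiv:2110.12041.

Suri, T. (2011). Selection and comparative advantage in technology adoption. *Econometrica* 79, 159–209.

Tripuraneni, N., C. Jin and M. I. Jordan (2021). Provable meta-learning of linear representations. *Proceedings of the 38th International Conference on Machine Learning*.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Verdier, V. (2020). Average treatment effects for stayers with correlated random coefficient models of panel data. *Journal of Applied Econometrics* 35, 917–939.

Wooldridge, J. M. (2005). Fixed-effects and related estimators for correlated random-coefficient and treatment-effect panel data models. *Review of Economics and Statistics* 87, 385–390.

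# Mathematical Appendix

We identify $U\subset\mathbb R^p$ with $U\times\{0\}\subset\mathbb R^{p+m}$, and $U^\perp$ denotes its complement in $\mathbb R^{p+m}$. Put $t_0=1/(2K)$ and $G_U=E(Q_U'Z)$, so that

$$g_U(\theta)=g_U(\theta_0)-G_U(\theta-\theta_0). \tag{A.1}$$

All suprema are over Borel families with Euclidean parameters, and are measurable after completion.

## A.1 Lemmas

**Lemma A.1.** *Let Assumption 2 hold, and let $A=XB$, where $B$ is an orthonormal basis of a subspace $U$ of dimension $l\le m$.*

*(a) If $\|v\|\le1$, then $\Pr(\|Zv\|>t)\le Ce^{-t/C}$. If $l\ge1$, then $\Pr(\sigma(A)\le t)\le Ct^{T-l}$.*

*(b) Let $\Gamma(A)$ be an $m\times m$ positive semi-definite matrix such that $\Gamma(OA)=O\Gamma(A)O'$ for all orthogonal $O$. Then, for $v\in U^\perp$,*

$$E[v'Z'\Gamma(A)Zv]\ge c\|v\|^2\int_{\|A\|_F\le t_0}\operatorname{tr}\Gamma(A)\,dA .$$

*For $l=0$, read $\Gamma=I_m$ and omit the integration.*

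**Proof.** The first bound in (a) follows from Assumption 2(a) with one column.

For the second, let $D_j$ be the distance of column $a_j$ of $A$ from the span of the other columns. Since

$$\sigma(A)^{-2}\le\operatorname{tr}(A'A)^{-1}=\sum_jD_j^{-2},$$

the event $\sigma(A)\le t$ implies $D_j\le\sqrt l\,t$ for some $j$. The density of $A$ is at most $K\prod_j\exp\{-\|a_j\|/(Kl)\}$. Integrate first over $a_j$, which is confined to a tube of radius $\sqrt l\,t$ around a subspace of codimension $m-l+1=T-l$. This gives the bound.

For (b), write $v=(sb',\varphi')'$, where $b$ is a unit vector orthogonal to $U$. Then $Zv=sz+\varphi$ with $z=Xb$. If $s=0$, omit $z$ in what follows.

By Assumption 2(b), $(A,z)$ has density at least $1/K$ on the set where $\|A\|_F\le t_0$ and $\|z\|\le t_0$. The integral of $\Gamma(A)$ over $\|A\|_F\le t_0$ commutes with every orthogonal matrix. It therefore equals $m^{-1}\int\operatorname{tr}\Gamma(A)\,dA$ times $I_m$. By symmetry in $z$,

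$$\int_{\|z\|\le t_0}\|sz+\varphi\|^2dz\ge c(s^2+\|\varphi\|^2)=c\|v\|^2 .$$

Combining these facts proves (b). ∎

**Lemma A.2.** *Let Assumptions 1 and 2 hold, let $q=T-\rho\ge2$, and let $Q_U$ be given by (3.1). For every admissible $U$:*

*(a) $\Pr(\|Q_Uv\|>t)\le Ct^{-q}$ for $\|v\|\le1$;*

*(b) $\|G_Uv\|\ge c\|v\|$ for all $v$;*

*(c) $g_U(\theta_0)=0$ if $\eta(X)\in U$ almost surely;*

*(d) if $q\ge3$, then $\|g_U(\theta_0)\|\le C\Delta(V)$ for every $V\subseteq U$.*

**Proof.** For $\|v\|\le1$ we have $\|Q_Uv\|\le\sigma(A)^{-1}+\|Zv\|$, where the first term is absent if $U=\{0\}$. Part (a) follows from Lemma A.1(a).

Write $v=\bar Ba+v_\perp$ with $v_\perp\in U^\perp$. Since $Z\bar B=A$ and $M_AA=0$,

$$G_Uv=\bar B(a+Fv_\perp)+Nv_\perp,\qquad F=E[(A'A)^{-1}A'Z],\quad N=E(Z'M_AZ).$$

The two terms are orthogonal because $N\bar B=0$. Hölder's inequality, with exponents $3/2$ and $3$, gives

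$$\|Fv_\perp\|\le E[\sigma(A)^{-1}\|Zv_\perp\|]\le C\|v_\perp\|.$$

Also $\operatorname{tr}M_A\ge m-\rho\ge1$, so Lemma A.1(b) gives $\|Nv_\perp\|\ge c\|v_\perp\|$. Hence

$$\|v_\perp\|\le C\|G_Uv\|,\qquad \|a\|\le\|G_Uv\|+C\|v_\perp\|,$$

which proves (b).

Almost surely, $Q_U'Xd=(d',0)'$ for all $d\in U$. If $V\subseteq U$, the vector $\Pi_V\eta(X)$ lies in $U$ and has mean zero. By (2.3),

$$g_U(\theta_0)=E[Q_U'X(I-\Pi_V)\eta(X)].$$

Taking $V=U$ proves (c). If $q\ge3$, part (a) gives $E\|Q_Uv\|^2\le C$ for $\|v\|\le1$, and (d) follows from the Cauchy–Schwarz inequality. ∎

The next lemma uses two published results.

*VC dimension* (Goldberg and Jerrum, 1995). Suppose that membership in a family of sets with $d$ real parameters is a Boolean combination of $s$ polynomial equalities and inequalities of degree at most $D$. Then the VC dimension of the family is at most $2d\log_2(8eDs)$.

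*Maximal inequality* (Giné and Guillou, 2001, Proposition 2.1, with van der Vaart and Wellner, 1996, Theorem 2.6.4). Suppose that a class of sets $\mathcal S$ has VC dimension at most $d$, and that each set has probability at most $\varpi\in(0,1]$. Then, for independent random signs $e_i$,

$$E\sup_{H\in\mathcal S}|\mathbb E_n\,e1_H|\le C\left\{\sqrt{\frac{d\varpi}{n}\log\frac e\varpi}+\frac dn\log\frac e\varpi\right\}. \tag{A.2}$$

**Lemma A.3.** *Let $\mathcal F$ be any subclass of the functions $f_{U,v,\theta}$, built from (3.1) or (4.1), or of the differences $[f]_\tau-[\tilde f]_\tau$ of two such functions. Suppose that $\Pr(|f|>t)\le\pi(t)\le1$ for all $f\in\mathcal F$ and $t>0$. For $b>0$, define*

$$J_b=\int_0^b\sqrt{\pi(t)\log\{e/\pi(t)\}}\,dt .$$

*Then*

$$E\sup_{\mathcal F}|\mathbb E_n\,e[f]_b|\le C(\sqrt\epsilon J_b+b\epsilon L),$$

$$E\sup_{\mathcal F}|\mathbb E_n[f]_b-Ef|\le C(\sqrt\epsilon J_b+b\epsilon L)+\int_b^\infty\pi(t)\,dt .$$

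**Proof.** After multiplication by $\det(A'A)$, or by $\det(AA'+h^2I)$ for (4.1), the function $f_{U,v,\theta}$ is a polynomial of degree at most $C$ in $(B,v,\theta)$ and the data. There are at most $Cp$ parameters, and at most $T$ possible dimensions of $U$. The sets $\{f>t\}$ and $\{f<-t\}$ are therefore described by at most $C$ polynomial conditions of degree at most $C$. The same is true for differences of clipped functions. These sets thus form a class of VC dimension at most $Cp$.

Now

$$[f]_b=\int_0^b(1\{f>t\}-1\{f<-t\})\,dt .$$

For each $t$, apply (A.2) with $\varpi=\max\{\pi(t),\epsilon\}$. The resulting bound is at most

$$C\Big[\sqrt{\epsilon\,\pi(t)\log\{e/\pi(t)\}}+\epsilon L\Big].$$

Integrating over $t$ proves the first claim. The second follows by symmetrization and the inequality $|E[f]_b-Ef|\le\int_b^\infty\pi(t)\,dt$. ∎

Define

$$\xi=\sup|\mathbb E_n[f_{U,v,\theta}]_\tau-Ef_{U,v,\theta}|,\qquad \xi^*=E_e\sup|\mathbb E_n\,e[f_{U,v,\theta}]_\tau| .$$

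The suprema are over admissible $U$, $\|v\|\le1$ and $\|\theta\|\le K$, and $E_e$ is the expectation over the signs. For every admissible $V$ and $\|\theta\|\le K$,

$$\Big|S(V,\theta)-\sup_{\text{admissible }U\supseteq V}\|g_U(\theta)\|\Big|\le\xi . \tag{A.3}$$

**Lemma A.4.** *Let Assumptions 1 and 2 hold, and let $\rho\le T-3$. Then $\Pr(|f_{U,v,\theta}|>t)\le Ct^{-24/11}$ over the above range, and $E\xi+E\xi^*\le C\sqrt\epsilon$.*

**Proof.** Since $y-Z\theta=\nu-Z(\theta-\theta_0)$, we have $E\|y-Z\theta\|^8\le C$. By Lemma A.2(a),

$$\Pr(|f_{U,v,\theta}|>t)\le\Pr(\|Q_Uv\|>t^{8/11})+\Pr(\|y-Z\theta\|>t^{3/11})\le Ct^{-24/11}.$$

Apply Lemma A.3 with $b=\tau$. Because $24/11>2$, we have $J_\tau\le C$. Also $\tau\epsilon L=\sqrt\epsilon/L$, and

$$\int_\tau^\infty\pi(t)\,dt\le C\tau^{-13/11}=C\epsilon^{13/22}L^{26/11}\le C\sqrt\epsilon .$$

The claim follows. ∎

## A.2 Proofs of the proposition and theorems

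In the lower bounds we set $\alpha_i=-\bar x_i'\beta_i$, where $\bar x_i$ is the time average of the regressors. We also give the time averages of the regressors and errors the same conditional distribution under all hypotheses. The untransformed data then carry no information beyond (2.2).

### A.2.1 Proof of Theorem 1

Fix $V$ with $\dim V\le r$ and $\Delta(V)<\infty$. By (3.4), (A.3) and Lemma A.2(d),

$$S(\hat V,\hat\theta)\le S(V,\theta_0)+n^{-1}\le\xi+C\Delta(V)+n^{-1}.$$

The subspace $U=\hat V+V$ has dimension at most $\min(2r,p)$, so it is admissible. It contains $\hat V$, and therefore

$$\|g_U(\hat\theta)\|\le S(\hat V,\hat\theta)+\xi .$$

It also contains $V$, so $\|g_U(\theta_0)\|\le C\Delta(V)$. The bounds in Lemma A.2 hold for every admissible subspace, and hence for this random one. By (A.1) and Lemma A.2(b),

$$c\|\hat\theta-\theta_0\|\le\|g_U(\hat\theta)\|+\|g_U(\theta_0)\|\le2\xi+C\Delta(V)+n^{-1}. \tag{A.4}$$

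Take expectations, apply Lemma A.4, and take the infimum over $V$. ∎

### A.2.2 Proof of Theorem 2

*A nearly invisible direction.* Let $l=\min(r+R,p,T)$. Let $A$ consist of the first $l-1$ columns of $X$, and let $a$ be column $l$. Choose a compact set $\mathcal A$, of positive Lebesgue measure, of $m\times(l-1)$ matrices with full column rank and Frobenius norm at most $t_0$. When $l=1$, the matrix $A$ is absent and $M_A=I_m$. Define

$$\mathcal E=\{A\in\mathcal A,\ \|a\|\le t_0\},\qquad w(X)=\big(-a'A(A'A)^{-1},\,1,\,0,\dots,0\big)' .$$

On $\mathcal E$ we have $\|w(X)\|\le C$, and the density of $(A,a)$ lies between $1/K$ and $K$. Also $Xw(X)=M_Aa$. Put $D=\|M_Aa\|$.

If $q\le0$, then $l-1=m$ and $D=0$. If $q\ge1$, then $M_A$ has rank $q$. In that case the measure $\Pr(\mathcal E,\,D\in dt)$ has density at most $Ct^{q-1}$ on $(0,t_0]$, and at least $ct^{q-1}$ on $(0,t_0/2]$.

Let $\psi=1_{\mathcal E}\min(1,h^2/D^2)$, read as $1_{\mathcal E}$ when $D=0$. For small $h$, integration shows that $E\psi$ is of exact order $1$, $h$ or $h^2\log(1/h)$ when $q\le0$, $q=1$ or $q=2$, respectively. Moreover $\psi^2D^2\le h^2\psi$.

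Choose $h=n^{-1/3}$ if $q\le1$, and $h=(n\log n)^{-1/4}$ if $q=2$. Then, for large $n$,

$$E\psi\ge c\,\delta_n(q),\qquad E(\psi^2D^2)\le C/n, \tag{A.5}$$

and the second expectation is zero if $q\le0$.

*The two models.* For a small constant $\gamma>0$, let $b(X)=\gamma\psi\,w(X)$. Write $b=b_1-b_0$, where $-b_0$ retains the first $\min(r,l)$ coordinates of $b$ and $b_1$ retains the others. Then $b_0$ has at most $r$ nonzero coordinates and $b_1$ has at most $R$.

Under $P_j$, let $\beta_i=b_j(X_i)$ and $\phi=0$, and let $u_i\sim N(0,\varsigma^2I_m)$ be independent of $X_i$. Both $\|b_j(X)\|$ and $\|Xb_j(X)\|$ are at most $C\gamma$. By Lemma A.1(a), if $\gamma\le\varsigma$,

$$\Pr(\|\nu\|+\|\eta(X)\|>t)\le Ce^{-t/(C\varsigma)} .$$

Assumptions 1 and 3 therefore hold for a small enough constant $\varsigma$. For $t\le1$, Assumption 3 is automatic because $K\ge3$. Thus $P_0\in\mathcal P_r^*$ and $P_1\in\mathcal P_R^*$.

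Coordinate $l$ of the difference between the average slopes is $\gamma E\psi$, which proves (a). The Kullback–Leibler divergence between the two samples is

$$\frac{nE\|Xb(X)\|^2}{2\varsigma^2}\le\frac{C\gamma^2}{\varsigma^2},$$

and is zero if $q\le0$. Pinsker's inequality gives (b) for small enough $\gamma$.

If $r=0$, then $b_1=b$. Since $E(Z'Z)\succeq cI$ by Lemma A.1(b), under $P_1$ we have

$$\|\theta_{FE}\|\le C\big(E\|Xb(X)\|^2\big)^{1/2}\le Cn^{-1/2}=o(\delta_n(q)).$$

Together with (A.5), this proves (c) after reducing $c_\zeta$. ∎

Parts (a) and (b) imply that, for every estimator $\tilde\beta$,

$$\max_{j=0,1}P_j\big(\|\tilde\beta-\beta_0(P_j)\|\ge c_\zeta\delta_n(q)/2\big)\ge(1-\zeta)/2. \tag{A.6}$$

With $R=r$, this gives the lower bounds in Table 1 and the necessity statements in Corollary 1.

### A.2.3 Proof of Proposition 1

Use the preceding construction with $r=0$, $R=p$ and $\zeta=1/2$. Write $b=\sum_{j=1}^lb^{(j)}$, where $b^{(j)}$ retains only coordinate $j$. Each slope function $b^{(j)}$, and also the zero function, defines a model in $\mathcal P_1^*$.

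Generate all these models from the same regressors and errors. Let $\mathrm{err}(b)$ be the estimation error of $\tilde\beta$ when the slope function is $b$. Linearity makes this error affine in $b$, so

$$\mathrm{err}(b)=\sum_{j=1}^l\mathrm{err}(b^{(j)})-(l-1)\,\mathrm{err}(0).$$

Both $E\|\mathrm{err}(b)\|$ and $E\|\mathrm{err}(0)\|$ are therefore at most $2T$ times the maximal risk over $\mathcal P_1^*$. By (A.6), one of them is at least $c\,\delta_n(T-p)$. ∎

### A.2.4 Proof of Theorem 3

Call a nonnegative variable $\chi$ *light-tailed* if $\Pr(\chi>t)\le C\exp(-t^{1/C})$. Sums and products of two such variables are light-tailed. By Assumption 3 and Lemma A.1(a), the variables $\|\eta(X)\|$, $\|Zv\|$ and $\|y-Z\theta\|$ are light-tailed, uniformly over $\|v\|\le1$ and $\|\theta\|\le K$.

*Part (a).* Here $q=2$. Split according to whether $\|y-Z\theta\|$ exceeds a sufficiently large power of $\log(e+t)$. Lemma A.2(a) then gives

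$$\Pr(|f_{U,v,\theta}|>t)\le Ct^{-2}\log^C(e+t).$$

In Lemma A.3 we have $J_\tau\le CL^C$ and $\int_\tau^\infty\pi(t)\,dt\le C\tau^{-1}L^C$. Hence $E\xi\le C\sqrt\epsilon L^C$. Repeat the proof of Theorem 1 with $V=V_0$, using Lemma A.2(c) in place of Lemma A.2(d).

*Part (b).* Now "admissible" means $\dim U=m$, and $A$ is square. Since $\|\hat\theta-\theta_0\|\le2K$, we may assume that $\epsilon$ is smaller than any given constant. Put

$$\Sigma=AA'+h^2I,\qquad \omega=1/\max\{\sigma(A),h\}.$$

The singular value decomposition gives

$$\|\Sigma^{-1}A\|\le\omega,\qquad h\|\Sigma^{-1}\|\le\omega,\qquad \|I-A'\Sigma^{-1}A\|\le h\omega . \tag{A.7}$$

We have $\omega\le1/h$ and, by Lemma A.1(a), $\Pr(\omega>t)\le C/t$. Thus $E\omega\le CL$. For light-tailed $\chi$, splitting at a sufficiently large power of $L$ gives

$$E(\omega\chi)\le CL^C. \tag{A.8}$$

*Bias.* Suppose that $U\supseteq V_0$. Write $\eta(X)=Ba(X)$, where $Ea(X)=0$. By (2.3),

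$$g_U(\theta_0)=-\bar B\,E[(I-A'\Sigma^{-1}A)a(X)]+h(I-\bar B\bar B')E[Z'\Sigma^{-1}Aa(X)].$$

Take inner products with unit vectors and use (A.7) and (A.8). This yields

$$\|g_U(\theta_0)\|\le ChL^C. \tag{A.9}$$

*Identification.* In orthonormal bases of $U$ and $U^\perp$,

$$G_U=\begin{pmatrix}G_{11}&F\\ hF'&N\end{pmatrix}.$$

Here $G_{11}=E(A'\Sigma^{-1}A)$, while $F$ and $N$ are the restrictions to $U^\perp$ of $E(A'\Sigma^{-1}Z)$ and $hE(Z'\Sigma^{-1}Z)$. By (A.7) and (A.8),

$$\|I-G_{11}\|\le ChL,\qquad \|F\|\le CL^C .$$

Apply Lemma A.1(b) with $\Gamma=h\Sigma^{-1}$. On the set $\{\sigma(A)\le h\}$ we have $\operatorname{tr}\Gamma\ge1/(2h)$. The intersection of this set with $\{\|A\|_F\le t_0\}$ has Lebesgue measure at least $ch$, since the set contains all matrices whose last column is within $h$ of the span of the others. Hence $N\succeq cI$.

For small $\epsilon$, it follows that $G_{11}\succeq I/2$ and $N-hF'G_{11}^{-1}F\succeq cI/2$. Block inversion gives

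$$\|G_U^{-1}\|\le CL^C. \tag{A.10}$$

*Sampling error.* By (A.7), $|f_{U,v,\theta}|\le\omega\chi$, where

$$\chi=\{1+\|Z(I-\bar B\bar B')v\|\}\,\|y-Z\theta\|$$

is light-tailed. In Lemma A.3 we may therefore take

$$\pi(t)=\min\Big\{1,\ Ct^{-1}\log^C(e+t),\ C\exp\{-(ht)^{1/C}\}\Big\}.$$

Use the second bound up to $h^{-1}$ times a sufficiently large power of $L$, and the third bound beyond that point. This gives $J_\tau\le Ch^{-1/2}L^C$. Since $h\tau=\epsilon^{-1/6}L^{-2}$, we also have $\int_\tau^\infty\pi(t)\,dt\le C\epsilon$. Thus

$$E\xi\le C(\epsilon/h)^{1/2}L^C=C\epsilon^{1/3}L^C .$$

Finally, choose a subspace $U$ of dimension $m$ that contains $\hat V+V_0$. The argument leading to (A.4), with (A.9) and (A.10), gives

$$\|\hat\theta-\theta_0\|\le CL^C(\xi+hL^C+n^{-1}).$$

Taking expectations completes the proof. ∎

### A.2.5 Proof of Theorem 4

Let $x$ be the first column of $X$, and let $\iota$ be the first coordinate vector of $\mathbb R^p$. Let $\lambda$ range over the unit vectors with first coordinate zero and remaining coordinates $\pm(p-1)^{-1/2}$. Then $z=X\lambda$ is standard normal and independent of $x$.

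Define $\psi(z)=c_mz\,1\{\|z\|\le1\}$, with $c_m$ chosen so that $E[z\psi(z)']=I_m$. For $\delta=\gamma\sqrt{p/n}$, put

$$b_\lambda(X)=\delta\{\lambda\,\psi(z)'x-\iota\},\qquad \mu_\lambda(X)=Xb_\lambda(X)=\delta\{z\psi(z)'-I_m\}x .$$

The slope function $b_\lambda$ has mean $-\delta\iota$ and rank one. Also $\|\mu_\lambda\|\le C\delta\|x\|$.

*The models.* Let $y=(1+\|x\|)\,o$. Under $P_0$, the vector $o$ is uniform on $[-1,1]^m$ and independent of $X$, and $\beta_i=0$. Under $P_\lambda$, its conditional density relative to the uniform distribution is

$$\ell_\lambda=1+\frac{3\,o'\mu_\lambda(X)}{1+\|x\|},$$

which is positive for small $\gamma$. Then $E(y\mid X)=\mu_\lambda(X)$. Set $\beta_i=b_\lambda(X_i)$, $\phi=0$ and $u_i=y_i-\mu_\lambda(X_i)$. Since $\nu=y+\delta x$, Assumptions 1 and 2 hold when $K$ is large enough.

We have $E(\mu_\lambda\mid x)=0$, and $\mu_\lambda$ is odd in $x$ given the other columns of $X$. Hence $E(Z'\mu_\lambda)=0$ and $\theta_{FE}=0$. This proves (a).

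*Distance between the samples.* Given $x$, each coordinate of $\mu_\lambda$ is an even function of $z$ with mean zero. Its Hermite expansion therefore contains only even degrees of at least two.

The vectors $X\lambda$ and $X\tilde\lambda$ are jointly Gaussian with cross-covariance $\varrho I_m$, where $\varrho=\lambda'\tilde\lambda$. Hermite components of degree $j$ have correlation $\varrho^j$, and components of different degrees are uncorrelated. Thus

$$0\le E(\mu_\lambda'\mu_{\tilde\lambda}\mid x)\le C\delta^2\varrho^2\|x\|^2 ,$$

and

$$1\le E_0(\ell_\lambda\ell_{\tilde\lambda})=1+3E\frac{\mu_\lambda'\mu_{\tilde\lambda}}{(1+\|x\|)^2}\le1+C\delta^2\varrho^2 .$$

Draw $\lambda$ and $\tilde\lambda$ independently and uniformly. Then $\sqrt{p-1}\,\varrho$ is a normalized sum of independent signs, so

$$E\exp\{t(p-1)\varrho^2\}\le(1-2t)^{-1/2}\qquad\text{for }0\le t<1/2 .$$

The chi-squared divergence of the mixture of sample distributions from the sample distribution under $P_0$ is therefore at most

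$$E\exp(Cn\delta^2\varrho^2)-1\le(1-C\gamma^2)^{-1/2}-1 .$$

A small enough $\gamma$ gives (b). The argument for (A.6), applied to $P_0$ and the mixture, gives the lower bound for the first slope. Theorem 1 gives the upper bound for the whole vector. ∎

### A.2.6 Proof of Theorem 5

*Parts (b) and (c).* Markov's inequality gives $\hat c(V,\theta)\le\xi^*/\alpha$ for all $V$ and $\theta$. Suppose that $\theta\in\mathcal C_r$, and let $V$ be a subspace that establishes this. By (A.3), for every admissible $U\supseteq V$,

$$\|g_U(\theta)\|\le\xi+\xi^*/\alpha+\kappa n^{-1/2}=:\Xi .$$

Under the condition in (b), the subspace $U=V+V_0$ is admissible. Lemma A.2(b) and (c) give $\|\theta-\theta_0\|\le C\Xi$. Lemma A.4 then proves (b).

When $r=0$, we may also take $U=\{0\}$, for which $g_U(\theta)=G_U(\theta_{FE}-\theta)$. Thus $\mathcal C_0\ne\emptyset$ implies $\|\theta_{FE}-\theta_0\|\le C\Xi$. Markov's inequality proves (c).

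*Part (a).* Take any sequence $P_n\in\mathcal P_r$, with associated subspaces $V_0$ and parameters $\theta_0$. It suffices to show that every subsequence has a further subsequence along which the limiting coverage is at least $1-\alpha$, up to an arbitrarily small error. Let

$$\mathcal F_n=\{f_{U,v,\theta_0}:\ U\supseteq V_0\text{ admissible},\ \|v\|\le1\}.$$

These functions have mean zero by Lemma A.2(c), and satisfy the tail bound in Lemma A.4.

*Reduction to finitely many functions.* Put $s=2.1$, so that $2<s<24/11$, and fix $\zeta>0$. The tail bound shows that $f-[f]_b$ tends to zero in $L^s(P_n)$ as $b\to\infty$, uniformly in $f$ and $n$.

For fixed $b$, the clipped functions form a bounded VC-subgraph class of bounded dimension, by the argument in Lemma A.3. Their $L^s$ covering numbers are therefore bounded uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7). Hence there are $f_1,\dots,f_N\in\mathcal F_n$, with $N$ independent of $n$, such that every $f\in\mathcal F_n$ is within $\zeta$ of some $f_j$ in $L^s(P_n)$.

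Clipping does not increase distances. Apply Lemma A.3 to the differences $[f]_\tau-[f_j]_\tau$, with $b=2\tau$ and $\pi(t)=\min\{1,(\zeta/t)^s\}$ for $t<2\tau$, and $\pi(t)=0$ otherwise. Here $J_{2\tau}\le C\zeta$. Because $p$ is fixed, $\sqrt n\,\tau\epsilon L\to0$ and

$$\sqrt n\sup_{\mathcal F_n}|E[f]_\tau|\le C\sqrt n\,\tau^{-13/11}\to0 .$$

Define

$$M_n=\max_{j\le N}|\sqrt n\,\mathbb E_n[f_j]_\tau|,\qquad M_n^*=\max_{j\le N}|\sqrt n\,\mathbb E_n\,e[f_j]_\tau| .$$

It follows that

$$\sqrt n\,S(V_0,\theta_0)\le M_n+\Upsilon_n,\qquad E\Upsilon_n\le C\sqrt p\,\zeta+o(1), \tag{A.11}$$

for a nonnegative remainder $\Upsilon_n$. Also $\sqrt n\,S^*(V_0,\theta_0)\ge M_n^*$, because $f_1,\dots,f_N$ belong to $\mathcal F_n$.

*The finite-dimensional limit.* Since $Nn\tau^{-24/11}\to0$, with probability tending to one none of the $f_j$ is clipped at any observation. Pass to a subsequence along which the covariance matrix of $(f_1,\dots,f_N)$ converges. Let $M$ be the largest absolute coordinate of a centered Gaussian vector with the limiting covariance.

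The moments of order $s$ are uniformly bounded, so Lyapunov's theorem gives $M_n\to_dM$. The sample second moments converge in probability to the same matrix, and each normalized summand is at most $\tau/\sqrt n\to0$ in absolute value. By the Lindeberg theorem, the conditional distribution of $M_n^*$ therefore converges in probability to the distribution of $M$.

Let $c_\infty$ be the smallest $(1-\alpha)$ quantile of $M$. Since $\Pr(M\le c_\infty-\kappa/3)<1-\alpha$, we have

$$P_n\big(\sqrt n\,\hat c(V_0,\theta_0)\ge c_\infty-\kappa/3\big)\to1 .$$

Moreover,

$$\liminf P_n(M_n<c_\infty+\kappa/3)\ge1-\alpha .$$

When these two events occur and $\Upsilon_n\le\kappa/3$, inequality (A.11) implies $\theta_0\in\mathcal C_r$. Hence, along the subsequence,

$$\liminf P_n(\theta_0\in\mathcal C_r)\ge1-\alpha-C\sqrt p\,\zeta/\kappa .$$

Since $\zeta$ and the sequence $P_n$ were arbitrary, (a) follows. ∎
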